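# Persuasion with Ambiguous Priors and Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study persuasion of a Receiver who has a private cutoff and knows the prior over a state in $[0,1]$, by a Sender who knows only some moments of that prior. If Sender knows the mean and variance, every experiment is weakly dominated, in worst-case acceptance probability at every cutoff, by a garbling of one coin flip whose bias is the state. When Nature may choose the prior separately for each cutoff, maxmin persuasion therefore reduces to a binary-state problem. I then let Sender know the first $k$ moments of both the state and the cutoff. Suppose the true densities are smooth and positive, and the Bayesian solution is unique and consists of finitely many revealed or pooled intervals. Then $k^2$ times Sender's loss from ambiguity converges to an explicit constant, whether or not the prior may vary with the cutoff. Experiments whose likelihoods are polynomials in the state attain this limit. Any experiment chosen independently of $k$ loses at least order $1/k$.

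*JEL Classification:* D81, D82, D83

## 1. Introduction

A manufacturer must fix a testing protocol for a product before bringing it to market. Each buyer purchases if expected quality, given the test result, exceeds his own standard. Buyers know from experience how quality is distributed in their market. The manufacturer has only summary statistics, both about quality and about buyers' standards. She is thus unsure how demanding buyers are, and also what a given result will mean to them. Which test should she use? How much does she lose relative to a manufacturer who knows both distributions?

Sapiro-Gheiler (2021) studies a maxmin Sender who knows the prior and the mean of Receiver's cutoff. His Section 6.1 raises the *doubly-maxmin* problem, in which the prior is ambiguous too. He observes that the usual formulation is then ill-posed, because the feasible distributions of posterior means depend on the prior. He proposes either letting Nature choose the prior first or dropping it as a constraint. I instead let Sender commit to an experiment, after which Nature chooses both distributions. This problem is well-posed, but it is not linear in Nature's choice, since the prior affects both the frequency and the meaning of each message.

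My first result concerns a Sender who knows the mean and variance of the state. Suppose she flips a coin that lands heads with probability equal to the state. The resulting distribution of posterior means is the same under every prior she considers possible. Proposition 1 shows that garblings of this coin weakly dominate all other experiments in worst-case acceptance probability, cutoff by cutoff. Up to equivalence of outcomes, they are the only undominated experiments. When Nature can vary the prior with the cutoff, this gives a foundation for the binary-state model: Sender acts as if the state took two values. Proposition 2 derives her optimal experiment in closed form for a known mean cutoff.

My main result, Proposition 3, measures the cost of ambiguity when Sender knows $k$ moments of each distribution. For smooth positive densities and a unique Bayesian solution with finitely many pieces, I find the exact limit of $k^2$ times her loss. It has three components, one for revealed states, one for pools, and one for the boundaries between them. The lower bound on the loss applies to all experiments and rests on an uncertainty principle. To be nearly optimal, Sender must blur her information on a scale of $1/k$, even in regions where her payoff is strictly convex and a Bayesian Sender would reveal everything.

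## 2. Related Literature

The model builds on Kamenica and Gentzkow (2011) and on the private-cutoff model of Kolotilin et al. (2017). For the Bayesian benchmark I use the price functions of Dworczak and Martini (2019). The closest work is Sapiro-Gheiler (2021), whose double-truncated uniform distributions reappear in Proposition 2.

Other work on robust persuasion considers ambiguity about Receiver's outside information (Hu and Weng 2021; Dworczak and Pavan 2022), his subjective prior (Kosterina 2022), or his utility (Babichenko et al. 2022; Gradwohl, Hu, and Smorodinsky 2026). Zu, Iyer, and Xu (2021) study a Sender who learns the prior from data and keeps her recommendations persuasive for nearby priors. To my knowledge, the problem with moment restrictions on the prior has not been solved before. Its answer parallels two results in mechanism design: robustness leads to linear contracts in Carroll (2015), and moment restrictions lead to transfers built from polynomials in Carrasco et al. (2018).

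Several mathematical ingredients are classical. The two-point distribution in Section 4 is known in actuarial mathematics as the convex-order infimum given a range, mean, and variance (see Hürlimann 2008). The point here is that one experiment generates it under all of those priors. Section 5 uses the Fejér–Korovkin kernel (Korovkin 1960), an inequality of Bohman (1960), and an extremal function of Beurling and Vaaler (Vaaler 1985).

## 3. Model

### 3.1. Setup and Preferences

The state is $\omega\in[0,1]$ and Receiver's cutoff is $r\in[0,1]$. Sender (she) commits to an *experiment* $\sigma$, a Markov kernel from states to a standard Borel message space. Receiver (he) knows the prior $H$, sees the message, and forms a posterior mean $q$. He accepts if and only if $q>r$. Sender's payoff is the probability of acceptance. I write $\mathbb P_H$ and $\mathbb E_H$ for probability and expectation when the state is drawn from $H$ and Receiver updates from $H$.

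Sender knows only that the prior lies in $\mathcal F_k$, the set of distributions on $[0,1]$ with given first $k$ moments, and that the cutoff distribution lies in a nonempty set $\mathcal T$. I identify distributions with their cdfs and abbreviate mean-preserving contraction as MPC.

### 3.2. The Doubly-Maxmin Persuasion Problem

The *guarantee* of an experiment at cutoff $r$ is
$$S_\sigma(r)=\inf_{H\in\mathcal F_k}\mathbb P_H(q>r).$$
I consider two criteria:
$$W^I(\sigma)=\inf_{H\in\mathcal F_k,\ \tilde T\in\mathcal T}\int \mathbb P_H(q>r)\,d\tilde T(r),\qquad W^C(\sigma)=\inf_{\tilde T\in\mathcal T}\int S_\sigma(r)\,d\tilde T(r).$$
Under the *independent* criterion $W^I$, which is the one Sapiro-Gheiler proposes, all Receivers share a prior. Under the *correlated* criterion $W^C$, Nature chooses a prior for each cutoff, as when one test is used across many markets. Clearly $W^C\le W^I$. Let $V^I_k$ and $V^C_k$ be the suprema over experiments.

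With $k=1$, Nature can make the state deterministic, so no disclosure is optimal. I therefore assume $k\ge2$.

### 3.3. Polynomial Experiments

An experiment is *polynomial of degree $N$* if, for every measurable set $A$ of messages, $\sigma(A\mid\omega)$ is a polynomial in $\omega$ of degree at most $N$. It is *linear* if $N=1$. Garbling preserves these properties.

If $N\le k-1$, then $\int\sigma(A\mid\omega)\,dH$ and $\int\omega\,\sigma(A\mid\omega)\,dH$ are constant on $\mathcal F_k$. Such an experiment therefore induces the same distribution $G$ of posterior means under every possible prior. Its guarantee is $1-G$, and the two criteria agree on it.

## 4. The Mean–Variance Setting

Let $k=2$, with mean $\mu$ and variance $v\in(0,\mu(1-\mu))$. Define
$$a=\mu-\frac{v}{1-\mu},\qquad b=\mu+\frac v\mu .$$
A coin with bias $\omega$ yields posterior mean $b$ after heads and $a$ after tails. Let $\mathcal G$ be the set of distributions on $[a,b]$ with mean $\mu$. For $G\in\mathcal G$, define
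$$\sigma_G(ds\mid\omega)=\Big(1+\frac{(s-\mu)(\omega-\mu)}{v}\Big)\,G(ds).$$
Since $\sigma_G(\cdot\mid\omega)=\omega\,\sigma_G(\cdot\mid1)+(1-\omega)\,\sigma_G(\cdot\mid0)$, this is a garbling of the coin.

### 4.1. Optimality of Linear Experiments

Call an experiment *undominated* if no other has a guarantee that is weakly higher at every cutoff and strictly higher at some cutoff.

**Proposition 1.** *Suppose Sender knows the mean and variance of the state.*

1. *For each $G\in\mathcal G$, $\sigma_G$ is an experiment that induces $G$ under every $H\in\mathcal F_2$.*
2. *For every experiment $\sigma$, there is $G\in\mathcal G$ with $S_\sigma\le 1-G$ everywhere. Hence, for any $\mathcal T$,*
$$V_2^C=\sup_{G\in\mathcal G}\ \inf_{\tilde T\in\mathcal T}\int(1-G)\,d\tilde T .$$
3. *An experiment is undominated if and only if there is $G\in\mathcal G$ such that, under every $H\in\mathcal F_2$, it induces the same joint distribution of $(\omega,q)$ as $\sigma_G$.*

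*Proof.* See Appendix A1.

One possible prior never exceeds $b$, and another never falls below $a$. Together they confine Sender's guarantee to what is feasible for a binary state with values $a$ and $b$, and the coin creates exactly that state. For example, if the state is uniform but Sender knows only its mean and variance, she acts as if it were $1/3$ or $2/3$ with equal probability.

### 4.2. A Known Mean Cutoff

Let $\mathcal T$ contain all distributions with mean $r^*\in(0,1)$. Define
$$u_0=\mu+\sqrt{\mu^2-a^2},\qquad u^*=\min\{b,\max\{u_0,\,2r^*-a\}\},\qquad \beta^*=\min\Big\{\frac1{u^*},\frac{2(\mu-a)}{(u^*-a)^2}\Big\}.$$

**Proposition 2.** *Sender's correlated value is $V_2^C=\beta^*(u^*-r^*)_+$, and a linear experiment attains it. If $u_0\le b$, one such experiment is $\sigma_G$, where $G$ has density $\beta^*$ on $[a,u^*]$ and its remaining mass at $a$.*

*The same conclusions hold for the independent criterion unless both $u_0<b$ and $(a+b)/2<r^*<b$. In particular, they hold whenever $\mu\ge1/2$.*

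*Proof.* See Appendix A2.

The optimal distribution is again uniform with an atom at the bottom of its support, and the variance now determines where that atom lies. In the excluded range, the formula is only a lower bound on $V_2^I$, whose exact value I do not determine.

## 5. The Many-Moment Setting

Fix a true prior $F$ and a true cutoff distribution $T$. Let $\mathcal F_k$ and $\mathcal T=\mathcal T_k$ contain the distributions that share their first $k$ moments. A Sender who knew both would obtain
$$V=\max\Big\{\int T\,dG:\ G\text{ is an MPC of }F\Big\}.$$

### 5.1. The Bayesian Benchmark

I call $(F,T)$ *regular* if it satisfies two conditions.

- **Smoothness.** The densities $f=F'$ and $T'$ are infinitely differentiable and strictly positive on $[0,1]$.
- **A unique solution with finitely many pieces.** The maximizer $G^*$ is unique. It arises from points $0=x_0<\dots<x_n=1$ such that each interval $I_j=[x_{j-1},x_j]$ is either revealed or assigned to a pool. A pool may contain several intervals, and pool $m$ has probability $P_m$ and mean $q_m$. There is a convex function $p\ge T$ that equals $T$ on revealed intervals and equals the tangent to $T$ at $q_m$ on pool $m$.

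The function $p$ is the price function of Dworczak and Martini (2019), and $V=\int p\,dF$. The leading example is a strictly single-peaked cutoff density, for which Sender reveals states below a threshold and pools the rest (Kolotilin, Mylovanov, and Zapechelnyuk 2022). Let $\Delta_j=p'(x_j+)-p'(x_j-)\ge0$ be the kink in $p$ at $x_j$.

### 5.2. The Cost of Ambiguity

**Proposition 3.** *Let $(F,T)$ be regular, and define*
$$L=\frac{\pi^2}{2}\int |T''(q)|\,q(1-q)\,dG^*(q)+\frac{\pi^2}{3}\sum_{j=1}^{n-1}\Delta_j\,x_j(1-x_j)f(x_j).$$

1. *Under both criteria, Sender's loss satisfies*
$$\lim_{k\to\infty}k^2(V-V_k^I)=\lim_{k\to\infty}k^2(V-V_k^C)=L .$$
2. *A sequence of polynomial experiments of degree $k-1$ attains this limit.*
3. *Every experiment $\sigma$ that does not depend on $k$ has $\liminf_k k\,(V-W^I(\sigma))>0$, and likewise for $W^C$.*

*Proof.* See Appendix B.

For example, let $F$ be uniform and $T(r)=(r+r^2)/2$. A Bayesian Sender discloses fully. Under ambiguity, full disclosure loses at least order $1/k$, while the optimal loss is asymptotic to $\pi^2/(12k^2)$.

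### 5.3. Sources of the Loss

Near a point $x$, the first $k$ moments detect features of a distribution only down to a width of about $\sqrt{x(1-x)}/k$. Nature can add finer oscillations freely, and it uses them in three ways.

First, Nature can concentrate cutoffs just above the mean of a pool. Sender must spread that atom out. Bohman's inequality gives the least variance that suffices, $\pi^2q_m(1-q_m)/k^2$, and each unit of variance costs $|T''(q_m)|/2$.

Second, if Sender reveals a region exactly, Nature can place a fine grid of states just below a fine grid of cutoffs. Sender must add enough noise that oscillations in the prior do not carry over to the distribution of posterior means. The key step of the proof shows that this forces the characteristic function of Receiver's rescaled estimation error to vanish outside $[-1,1]$ in the limit. Bohman's inequality then applies again.

Third, Nature can move states near a boundary $x_j$ onto it, which makes sorting them less valuable. This accounts for the second term of $L$.

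The construction matches all three bounds. It sorts states near boundaries with the Beurling–Vaaler function and adds Fejér–Korovkin noise elsewhere. It then spreads each pool using the coin flip of Proposition 1.

## 6. Conclusion

A Sender who knows only moments of the prior can still control what her messages mean by making their likelihoods polynomial in the state. With a known mean and variance, linear experiments are exactly optimal under the correlated criterion. With many moments of both distributions, polynomial experiments achieve the smallest asymptotic loss in regular problems under either criterion. Exact solutions for fixed $k\ge3$ remain open, as does the range excluded from Proposition 2.

## Appendix A: Omitted Proofs for Section 4

### A1: Proof of Proposition 1

*Part 1.* The factor $1+(s-\mu)(\omega-\mu)/v$ is affine in $\omega$. It is nonnegative at $\omega=0$ because $s\le b$, and at $\omega=1$ because $s\ge a$. Its $G$-integral is 1, so $\sigma_G$ is an experiment. Under any $H\in\mathcal F_2$, the factor has mean 1 and its product with $\omega$ has mean $s$. Thus messages have distribution $G$, and message $s$ has posterior mean $s$.

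*Part 2.* The priors with mean $\mu$ supported on $\{0,b\}$ and on $\{a,1\}$ both have variance $v$. Let $S_0(r)$ and $S_1(r)$ be the respective probabilities that $q>r$. Then $S_0=0$ on $[b,1]$, $S_1=1$ on $[0,a)$, and $\int_0^1S_1=\mu$.

Define $S=1$ on $[0,a)$ and $S=\min\{S_0,S_1\}$ on $[a,1]$. Then $S_\sigma\le S\le S_1$, and $S$ is the survival function of a distribution on $[a,b]$ with mean at most $\mu$. Mixing this distribution with an atom at $b$ raises its mean to $\mu$ and weakly raises its survival function. The result is the required $G$.

*Part 3.* Two distributions with equal means that are ordered by first-order stochastic dominance coincide. By part 2, any experiment with guarantee $1-G$, where $G\in\mathcal G$, is therefore undominated.

Conversely, let $\sigma$ be undominated. Then $S_\sigma=1-G$ for some $G\in\mathcal G$. Under each $H\in\mathcal F_2$, the distribution of $q$ dominates $G$ and has mean $\mu$, so it equals $G$.

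Write $q_H$ for the posterior mean under $H$ as a function of the message. Suppose $H=(H'+H'')/2$, with $H',H''\in\mathcal F_2$. Then $q_H$ is the conditional expectation of the posterior mean of an observer who also learns which component was drawn. Both variables have distribution $G$, hence equal second moments, so they agree almost surely. Thus
$$q_{H'}=q_H\quad \mathbb P_{H'}\text{-almost surely}.\tag{1}$$

First let $H$ have infinite support. Fix a Borel set $A$ and put $\phi(\omega)=\sigma(\{q_H\in A\}\mid\omega)$. If $g$ is bounded and orthogonal to quadratics in $L^2(H)$, then $(1\pm\varepsilon g)H\in\mathcal F_2$ for small $\varepsilon$. By (1), each of these priors $H'$ satisfies
$$\int\phi\,dH'=G(A),\qquad\int\omega\phi\,dH'=\int_A s\,dG(s).\tag{2}$$
Hence $\phi$ and $\omega\phi$ are orthogonal to every such $g$, including their own residuals after projection on quadratics. Both therefore equal quadratics $H$-almost everywhere. Since the support is infinite, $\phi$ is affine $H$-almost everywhere, and (2) identifies it as $\sigma_G(A\mid\omega)$.

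For general $H$, apply this conclusion to the average of $H$ and the beta distribution in $\mathcal F_2$, and use (1). ∎

### A2: Proof of Proposition 2

By Lemma 3 of Sapiro-Gheiler (2021), the worst-case payoff from $G$ is one minus the concave envelope of $G$ at $r^*$. If this payoff is positive, a supporting line shows that it equals $\beta(u-r^*)$ for some $\beta>0$ and $u$ with $1-G(r)\ge\beta(u-r)$ on $[0,1]$. Evaluating at $0$ and $b$, and integrating from $a$, gives
$$\beta u\le1,\qquad u\le b,\qquad \beta(u-a)_+^2\le2(\mu-a).$$
Conversely, under these constraints the survival function equal to 1 below $a$ and to $\beta(u-r)_+$ thereafter has integral at most $\mu$. As in Appendix A1, some $G\in\mathcal G$ dominates it.

It remains to maximize $\beta(u-r^*)$. For $u\le u_0$ the first constraint binds, and the objective $1-r^*/u$ is increasing. For $u\ge u_0$ the third constraint binds, and the derivative of the objective has the sign of $2r^*-a-u$. This gives $u^*$ and $\beta^*$. When $u_0\le b$ the third constraint binds, so the stated $G$ has mean $\mu$.

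For the independent criterion it suffices to give matching upper bounds.

- If $u_0\ge b$ or $r^*\ge b$, then $V_2^C=(1-r^*/b)_+$. Nature holds Sender to this value with the prior on $\{0,b\}$. It places cutoffs on $\{0,b\}$ if $r^*<b$, and at $r^*$ otherwise.
- If $\max\{u_0,2r^*-a\}\le b$, Nature uses the prior on $\{a,1\}$. The calculation above then applies with $b$ replaced by 1, which leaves $u^*$ unchanged.

Finally, $\mu-a=\mu(b-a)$. If $\mu\ge1/2$, it follows that $(b-a)^2\le2(\mu-a)b$, so $b\le u_0$. ∎

## Appendix B: Omitted Proofs for Section 5

### B1: Preliminaries

Throughout, $C$ and $c$ are positive constants independent of $k$. Write
$$\omega=X(\theta)=\frac{1-\cos\theta}{2},\qquad\theta\in[0,\pi],$$
and call $\theta$ the *angle* of $\omega$. Then $X'(\theta)^2=\omega(1-\omega)$. Polynomials of degree $N$ in $\omega$ are exactly the even trigonometric polynomials of degree $N$ in $\theta$. Under $F$, the angle has density $\rho=f(X)X'$. Let $\tau$ be the angle of $q$, and $t_j$ the angle of $x_j$.

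Merge any pools with the same mean, and let $R$ be the union of the revealed intervals. Convexity of $p$ gives $T''\ge0$ on $R$. It also makes $p$ affine on the convex hull of each pool, whose interior contains $q_m$, so $T''(q_m)\le0$. Write $L=L_r+L_p+L_b$, where
$$L_r=\frac{\pi^2}2\int_RT''(x)\,x(1-x)f(x)\,dx,\qquad L_p=\frac{\pi^2}2\sum_mP_m|T''(q_m)|\,q_m(1-q_m),$$
and $L_b$ is the boundary term in the definition of $L$.

**Lemma 1** (Bohman's inequality). *Let $\nu$ be a finite measure on $\mathbb R$ with finite second moment. If $\hat\nu(s)=\int e^{isz}d\nu(z)$ vanishes for $|s|>1$, then $\int z^2d\nu\ge\pi^2\nu(\mathbb R)$.*

*Proof.* The signed measure $(z^2-\pi^2)\nu$ has continuous transform $-\hat\nu''-\pi^2\hat\nu$, which vanishes at all nonzero integers. Its image on the circle $\mathbb R/2\pi\mathbb Z$ is therefore a multiple of Lebesgue measure. On the arc of radius $d$ around $\pi$, negative mass comes only from $\pi-d<|z|<\pi$. That mass is at most $2\pi d\,\nu(\pi-d<|z|<\pi)=o(d)$. Hence the multiple is nonnegative. ∎

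A *wave* is a sequence of functions
$$g_k(\omega)=\gamma(\theta)\cos(sk\theta+\varphi_k)/\rho(\theta),$$
where $\gamma\in C_c^\infty(0,\pi)$ and $s>1$ are fixed and the phases $\varphi_k$ are arbitrary. Let $\Pi_k$ be the $L^2(F)$ projection onto polynomials of degree at most $k$.

**Lemma 2.** *Every wave satisfies $\|\Pi_kg_k\|_\infty=O(k^{-d})$ for every $d$. The same holds with $T$ in place of $F$ in the definitions.*

*Proof.* Write $Q=\Pi_kg_k=\sum_{l\le k}c_l\cos l\theta$, so $|c_l|\le2\|Q\|_\infty$. Since $|sk\pm l|\ge(s-1)k$, repeated integration by parts gives $\int g_k\cos(l\theta)\,dF=O(k^{-d})$, uniformly in $l\le k$. Expansion in Legendre polynomials gives $\|Q\|_\infty^2\le(k+1)^2\int_0^1Q^2$. Therefore
$$\|Q\|_\infty^2\le Ck^2\int Q^2dF=Ck^2\int g_kQ\,dF\le Ck^{3-d}\|Q\|_\infty .$$
Since $d$ is arbitrary, the claim follows. ∎

Call a sequence of priors *admissible* if $H_k=(1+g_k-\Pi_kg_k)F$, where $g_k$ is a fixed finite sum of waves and $1+g_k\ge c$. By Lemma 2, $H_k\in\mathcal F_k$ for large $k$. Since $p'$ has bounded variation, two integrations by parts give
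$$\int p\,dH_k=V+O(k^{-2}).\tag{3}$$

### B2: The Lower Bound on Sender's Loss

For $\zeta\in C_c^\infty(0,\pi)$ and $s>1$, let $w_k(q)=\zeta(\tau)e^{-isk\tau}$.

**Lemma 3.** *Suppose $W^I(\sigma_k)\ge V-o(1/k)$ along a subsequence. Along that subsequence, $\mathbb E_{H_k}w_k(q)\to0$ for every admissible $H_k$, every $\zeta$, and every $s>1$.*

*Proof.* Let $w$ be the real or imaginary part of $w_k$. The function $w'/(kT')$ is a combination of waves for $T$ with bounded coefficients. By Lemma 2, for small fixed $\kappa>0$ the set $\mathcal T_k$ contains continuous cdfs $T\pm\kappa w/k+O(k^{-3})$. Since $\mathbb E_{H_k}T(q)\le\int p\,dH_k$ by Jensen's inequality,
$$W^I(\sigma_k)\le\int p\,dH_k-\frac\kappa k\,|\mathbb E_{H_k}w(q)|+O(k^{-3}).$$
Now apply (3). ∎

**Lemma 4.** $\liminf_k k^2(V-V_k^I)\ge L$.

*Proof.* It suffices to consider experiments $\sigma_k$ along a subsequence on which $k^2(V-W^I(\sigma_k))$ has a finite limit. I pass to further subsequences as needed. For admissible $H_k$, writing $\mathbb E=\mathbb E_{H_k}$,
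$$V-W^I(\sigma_k)\ \ge\ \Big(V-\int p\,dH_k\Big)+\mathbb E[p(\omega)-p(q)]+\mathbb E[p(q)-T(q)].\tag{4}$$
The last two terms are nonnegative, so by (3) each is $O(k^{-2})$. I bound all three using one sequence $H_k$.

*Step 1: Boundaries.* Fix a small $\varepsilon>0$ and an integer $M$. Choose smooth functions $\gamma_j$ supported in small disjoint neighborhoods of the interior $t_j$, with $0\le\gamma_j\le(1-\varepsilon)\rho$ and $\gamma_j(t_j)=(1-2\varepsilon)\rho(t_j)$. Let
$$g_k=\sum_j\frac{\gamma_j(\theta)}{\rho(\theta)}\sum_{l=1}^{M}2\Big(1-\frac lM\Big)\cos\big(l(1+\varepsilon)k(\theta-t_j)\big).$$
The inner sum is the Fejér kernel minus one. Hence $1+g_k\ge\varepsilon$, and the corresponding $H_k$ is admissible.

Two integrations by parts and the Riemann–Lebesgue lemma give, as $\lambda\to\infty$,
$$\int p(X(\theta))\,\gamma_j(\theta)\cos(\lambda(\theta-t_j))\,d\theta=-\frac{\Delta_jX'(t_j)\gamma_j(t_j)+o(1)}{\lambda^2}.$$
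Consequently,
$$k^2\Big(V-\int p\,dH_k\Big)\to\frac{1-2\varepsilon}{(1+\varepsilon)^2}\ \sum_{l=1}^M\frac{2(1-l/M)}{l^2}\ \sum_j\Delta_jx_j(1-x_j)f(x_j).$$
This tends to $L_b$ as $\varepsilon\to0$ and $M\to\infty$, however small the neighborhoods are.

*Step 2: Revealed states.* Let $U$ be the open set of angles that lie outside the supports of the $\gamma_j$ and whose states are interior to a revealed interval and have $T''>0$. Define
$$D=p(\omega)-p(q)-p'(q)(\omega-q)\ge0,$$
using a subgradient at kinks. Then $\mathbb ED$ is the second term of (4). If either $\theta$ or $\tau$ lies in a given compact subset of $U$, then $D\ge c(\omega-q)^2$.

Choose $\gamma\in C_c^\infty(U)$ with $0\le\gamma\le\frac12T''(X)(X')^2\rho$. Put $Y=k(\theta-\tau)$ and
$$\nu_k(A)=\mathbb E\Big[\frac{\gamma(\theta)}{\rho(\theta)}\mathbf 1\{Y\in A\}\Big].$$
On the support of $\gamma$ we have $|\theta-\tau|\le C|\omega-q|$, so these measures have bounded second moments. Along a subsequence they converge weakly to a measure $\nu$ with mass $\int\gamma$ and finite second moment. I claim that $\hat\nu(s)=0$ for $s>1$.

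Fix $s>1$, and choose $\zeta\in C_c^\infty(U)$ equal to 1 near the support of $\gamma$. Then $|w_k'|\le Ck$ and $|w_k''|\le Ck^2$. Let $g$ be the real or imaginary part of $\gamma(\theta)e^{isk\theta}/\rho(\theta)$. For small $\kappa>0$, the priors
$$H_k^\kappa=H_k+\kappa(g-\Pi_kg)F=(1+\kappa\tilde g)H_k$$
are admissible. Since $g$ and $g_k$ have disjoint supports, Lemma 2 gives $\tilde g=g+O(k^{-3})$ uniformly.

Let $e_0$ and $e_1$ be the conditional expectations of $\tilde g$ and $\tilde g\cdot(\omega-q)$ given the message. Under $H_k^\kappa$, message probabilities are multiplied by $1+\kappa e_0$, and the posterior mean becomes
$$q^\kappa=q+\frac{\kappa e_1}{1+\kappa e_0}.$$
Let $U'\subset U$ be a compact neighborhood of the support of $\zeta$. For small $\kappa$, the function $w_k$ vanishes between $q$ and $q^\kappa$ unless $\tau\in U'$. Taylor's theorem therefore gives
$$\mathbb E[(1+\kappa e_0)w_k(q^\kappa)]=\mathbb Ew_k(q)+\kappa\,\mathbb E\big[\tilde g\cdot\big(w_k(q)+w_k'(q)(\omega-q)\big)\big]+\mathcal R,$$
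where
$$|\mathcal R|\le C\kappa^2k^2\,\mathbb E[(\omega-q)^2;\ \tau\in U']\le C\kappa^2 .$$
By Lemma 3, the left side and the first term on the right both tend to zero. Divide by $\kappa$, let $k\to\infty$, and then let $\kappa\to0$. Combining real and imaginary parts yields
$$\mathbb E\Big[\frac{\gamma(\theta)}{\rho(\theta)}e^{isk\theta}\big(w_k(q)+w_k'(q)(\omega-q)\big)\Big]\to0 .$$

For bounded $Y$, the integrand is $(\gamma/\rho)\,e^{isY}(1-isY)+o(1)$, uniformly. It is always bounded by $C(\gamma/\rho)(1+|Y|)$, so the second-moment bound controls large $Y$. Passing to the limit,
$$\hat\nu(s)-s\hat\nu'(s)=0\qquad\text{for all }s>1.$$
Thus $\hat\nu(s)$ is proportional to $s$ on $(1,\infty)$. Since it is bounded, it is zero there, which proves the claim. Conjugation covers $s<-1$.

For $\theta$ in the support of $\gamma$ and bounded $Y$, we have $k^2D=\frac12T''(\omega)X'(\theta)^2Y^2+o(1)$. Since $D\ge0$, weak convergence and Lemma 1 give
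$$\liminf k^2\,\mathbb ED\ \ge\ \int z^2d\nu\ \ge\ \pi^2\int\gamma .$$
The right side can be made arbitrarily close to $L_r$ by shrinking the neighborhoods in Step 1 and enlarging $\gamma$.

*Step 3: Pools.* Since $H_k$ and $F$ share $k$ moments, $H_k\to F$ weakly. Every weak limit of the distribution of $q$ is thus an MPC of $F$ with payoff at least $V$. By uniqueness, it is $G^*$.

Consider a pool with $T''(q_m)<0$, and let $\tau_m$ be the angle of $q_m$. Near $q_m$,
$$p(q)-T(q)=\big(\tfrac12|T''(q_m)|+o(1)\big)(q-q_m)^2.$$
Choose a smooth $\zeta$ with values in $[0,1]$, equal to 1 near $\tau_m$ and supported in a small neighborhood of it. The distribution of $k(\tau-\tau_m)$, weighted by $\zeta(\tau)$, has bounded second moment and mass tending to $P_m$. By Lemma 3, the transform of any weak limit vanishes outside $[-1,1]$. Lemma 1 then shows that this pool contributes at least $\frac{\pi^2}2P_m|T''(q_m)|q_m(1-q_m)$ to the lower limit of $k^2\,\mathbb E[p(q)-T(q)]$.

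Summing over pools gives $L_p$. Inserting the three bounds in (4) proves the lemma. ∎

### B3: Two Polynomial Experiments

*The noisy report.* The Fejér–Korovkin kernel $K_N$ is the probability density on $[-\pi,\pi]$ proportional to
$$\frac{\cos^2((N+2)z/2)}{\big(\cos z-\cos\frac{\pi}{N+2}\big)^2}.$$
It is an even trigonometric polynomial of degree $N$ and satisfies $K_N(z)\le CN(1+N|z|)^{-4}$. A variable $Z$ with this density has $\mathbb E\cos Z=\cos\frac\pi{N+2}$. It follows that $\mathbb EZ^2=(\pi^2+o(1))/N^2$ and $\mathbb E|Z|^3=o(N^{-2})$.

The *noisy report* is $y=X(\theta+Z)$. Its angle $t$ has likelihood $K_N(t-\theta)+K_N(t+\theta)$, so it is a polynomial experiment of degree $N$.

**Lemma 5.** *For smooth $\psi\ge0$, uniformly in $x\in[0,1]$,*
$$\mathbb E_F\big[\psi(\omega)|\omega-x|;\ x\text{ lies between }\omega\text{ and }y\big]\le\frac{\pi^2}{2N^2}\psi(x)\,x(1-x)f(x)+o(N^{-2}).$$

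*Proof.* Let $t$ be the angle of $x$, and let $u=\theta-t$. Uniformly,
$$\psi(\omega)|\omega-x|\rho(\theta)=\psi(x)x(1-x)f(x)|u|+O(u^2).$$
The event requires $|Z|\ge|u|$, so the error term contributes $O(\mathbb E|Z|^3)$. It also requires either that $Z$ and $u$ have opposite signs or that $|Z|\ge d=\min\{t,\pi-t\}$. Integrating $|u|$ over the first case gives at most $\mathbb EZ^2/2$. The second gives at most $C/(N^3d)$, which is negligible after multiplication by $x(1-x)\le d^2$. ∎

*The sorting test.* The function
$$B(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big(\sum_{l\in\mathbb Z}\frac{\operatorname{sgn}l}{(z-l)^2}+\frac2z\Big)$$
is odd and entire of exponential type $2\pi$ (Vaaler 1985). For $z>0$,
$$1-B(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\int_0^\infty e^{-zt}\big(t\coth(t/2)-2\big)\,dt .$$
Since $0\le t\coth(t/2)-2\le\min\{t,t^2/6\}$, we have $0\le1-B(z)\le\min\{1,z^{-3}\}$.

The integrable function $|z|-zB(z)$ vanishes at the integers. Its Fourier transform at $|s|\ge2\pi$ equals that of $|z|$, namely $-2/s^2$. Poisson summation therefore gives
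$$\int_{\mathbb R}|z|\,(1-|B(z)|)\,dz=\sum_{l\ne0}\frac2{(2\pi l)^2}=\frac16.\tag{5}$$

**Lemma 6.** *There is a polynomial experiment of degree $N$ that assigns the state to one of $I_1,\dots,I_n$ with the following error probabilities. If $t_j$ is the interior boundary angle nearest to $\theta$, it chooses the interval on the other side of $t_j$ with probability*
$$\tfrac12\big(1-|B(N(\theta-t_j)/2\pi)|\big)+O(N^{-3}).$$
*It chooses any other incorrect interval with probability $O(N^{-3})$.*

*Proof.* For $0<j<n$, let $\phi_j$ be the $2\pi$-periodization of
$$\tfrac12B\Big(\frac{N(\theta-t_j)}{2\pi}\Big)-\tfrac12B\Big(\frac{N(\theta-2\pi+t_j)}{2\pi}\Big).$$
This function is integrable, of exponential type $N$, and symmetric about $\pi$. Hence $\phi_j$ is an even trigonometric polynomial of degree at most $N$. On $[0,\pi]$ it equals $\frac12(1+B(N(\theta-t_j)/2\pi))+O(N^{-3})$.

Set $\phi_0=1$ and $\phi_n=0$. The differences $\phi_{j-1}-\phi_j$ sum to 1 and are at least $-CN^{-3}$. Adding $CN^{-3}$ to each and dividing by $1+nCN^{-3}$ gives the required likelihoods. ∎

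### B4: Attaining the Bound

**Lemma 7.** *There are polynomial experiments $\sigma_k$ of degree $k-1$ with $\limsup_k k^2(V-W^C(\sigma_k))\le L$.*

*Proof.* Fix small $\varepsilon,\eta>0$. Choose a polynomial $\chi$ with $0\le\chi\le1$ on $[0,1]$, $\int_0^1\chi\le\eta$, and $\chi(x_j)=1$ at each interior boundary. A high power of $1-\prod_{0<j<n}(\omega-x_j)^2$ will do. Set $M=\lfloor\varepsilon k\rfloor$ and $N=k-M-\deg\chi-2$.

The first stage produces an index $j$ and a report $y$.

- With probability $\chi(\omega)$, obtain $j$ from the sorting test of degree $N$, and independently draw a noisy report $y$ of degree $M$.
- Otherwise, draw a noisy report $y$ of degree $N$, and let $j$ index the interval containing $y$.

This is a polynomial experiment of degree $k-2$, so I can evaluate it under $F$. Let $\Phi_j$ be the measure $\mathbb P_F(\omega\in\cdot\,,\text{ index }j)$. The tail bounds in Appendix B3 give
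$$|\mathbb P(j\mid\omega)-\mathbf 1_{I_j}(\omega)|\le C\big(1+k\operatorname{dist}(\omega,\partial I_j)\big)^{-3}.\tag{6}$$

*Step 1: Boundaries.* Let $p_j=T$ if $I_j$ is revealed, and let $p_j$ be its pool's tangent line otherwise. Then $p=p_j$ on $I_j$. At angular distance $|u|$ across an adjacent boundary $t_l$,
$$(p-p_j)\,\rho=\Delta_l\,x_l(1-x_l)f(x_l)\,|u|+O(u^2).$$
By (6), terms of order $u^2$ contribute $o(k^{-2})$ to $\int(p-p_j)\,d\Phi_j$. This includes the whole second branch, because $1-\chi$ vanishes at the boundaries. Lemma 6 and (5) now give
$$V-\sum_j\int p_j\,d\Phi_j=\frac{L_b+o(1)}{N^2}.\tag{7}$$

*Step 2: Pools.* For pool $m$, discard everything except the fact that the index belongs to that pool. The conditional mean $\tilde q_m$ and conditional variance of the state are the same for all priors in $\mathcal F_k$. The probability of this event tends to $P_m$, and the variance has a positive limit.

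The leading sorting errors on the two sides of each boundary cancel, because $B-\operatorname{sgn}$ is odd. The remaining errors, including those of the second branch, carry a factor $O(|u|)$. By (6), $\tilde q_m=q_m+O(k^{-2})$. Hence the conditional expectation of the pool's tangent line is $T(\tilde q_m)+o(k^{-2})$.

By Proposition 1, one further linear experiment can generate any distribution of posterior means that has mean $\tilde q_m$ and lies in a small fixed neighborhood of $q_m$. This raises the degree to at most $k-1$.

Take the distribution whose density in $\omega$ is proportional to $K_{k-1}(\theta-t)+K_{k-1}(\theta+t)$, and condition it on that neighborhood. For $X(t)$ near $q_m$, its mean is $X(t)+O(1/k)$ and is continuous in $t$. I can thus choose $t$ to make the mean $\tilde q_m$. The variance is at most $(\pi^2q_m(1-q_m)+o(1))/k^2$, and the third absolute central moment is $o(k^{-2})$.

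By Taylor's theorem, the payoff from the pools falls short of their terms $\int p_j\,d\Phi_j$ in (7) by at most $(L_p+o(1))/k^2$. The conditioning removes mass $O(k^{-3})$, so each pool's cdf is uniformly within $O(k^{-3})$ of a polynomial of degree $k$.

*Step 3: Revealed intervals.* Fix a revealed interval $I_j=[\alpha,\beta]$, and write $\Phi=\Phi_j$. Let $\Gamma$ be the measure of first-stage posterior means on the event that the index is $j$. Any MPC of $\Gamma$ can be obtained by garbling. I construct one with a smooth density.

For a measure $\Lambda$, put $C_\Lambda(x)=\int(z-x)_+\,d\Lambda(z)$. Since $C_\Gamma(x)\ge\mathbb E_F[\omega-x;\ y>x,\text{ index }j]$, Lemma 5 gives, uniformly in $x$,
$$k^2\big(C_\Phi(x)-C_\Gamma(x)\big)\le\frac{\pi^2}2x(1-x)f(x)\Big(\frac1{(1-\varepsilon)^2}+\frac{\chi(x)}{\varepsilon^2}\Big)+o(1).\tag{8}$$
Let $\Psi$ be the function on $I_j$ with $\Psi''=f$ that matches the value and slope of $C_\Phi$ at the midpoint. Integrating (6) twice gives
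$$0\le\Psi(x)-C_\Phi(x)\le Ck^{-2}\big(1+k\operatorname{dist}(x,\partial I_j)\big)^{-1}.\tag{9}$$
Let $\Psi_0(x)=\max\{0,\int(z-x)\,d\Phi(z)\}$. Outside the interior of $I_j$, the difference $C_\Phi-\Psi_0$ obeys the same bounds as in (9).

By (8) and (9), there is a smooth $d\ge0$, independent of $k$, such that for large $k$:

- $\Psi-k^{-2}d\le C_\Gamma$ on $I_j$;
- $\Psi-k^{-2}d<\Psi_0$ at $\alpha$ and $\beta$;
- $\displaystyle\int_{I_j}d(x)\,T''(x)\,dx\le\frac{\pi^2}{2(1-\varepsilon)^2}\int_{I_j}T''(x)\,x(1-x)f(x)\,dx+\frac{C\eta}{\varepsilon^2}$, with $C$ independent of $\varepsilon$ and $\eta$.

To obtain $d$, take the main term of (8), add $\eta$, and add sufficiently tall bumps of total area at most $\eta$ at the two endpoints.

Consider the function equal to $\max\{\Psi-k^{-2}d,\Psi_0\}$ on $I_j$ and to $\Psi_0$ elsewhere. For large $k$ it is convex and lies between $\Psi_0$ and $C_\Gamma$. It therefore equals $C_{\Gamma'}$ for an MPC $\Gamma'$ of $\Gamma$ supported on $I_j$. On $I_j$ we have $T''\ge0$ and $C_\Phi-C_{\Gamma'}\le k^{-2}d$. Thus
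$$\int T\,d\Phi-\int T\,d\Gamma'=\int_0^1T''\,(C_\Phi-C_{\Gamma'})\,dx\le k^{-2}\int_{I_j}d(x)\,T''(x)\,dx+O(k^{-3}\log k).\tag{10}$$

It remains to smooth the two ends of $\Gamma'$. Let $h=k^{-3/4}$. On $(\alpha+h,\beta-h)$ we have $C_\Phi-\Psi_0\ge ch^2\gg k^{-2}$, so $\Gamma'$ has density $f-k^{-2}d''$ there. Let $\xi$ rise smoothly from 0 at $\beta-3h$ to 1 at $\beta-2h$, with $l$th derivative $O(h^{-l})$.

The measure $\xi\Gamma'$ has mass at most $C_\Phi(\beta-4h)/h=O(h)$, and it has density at least $c$ on $(\beta-2h,\beta-h)$. Its normalized variance is therefore at least $ch^2$. By Proposition 1, rescaled to $[\beta-3h,\beta]$, it can be contracted to a smooth bump of width $ch$ with the same mass and mean. This changes $\int T\,d\Gamma'$ by $O(h^3)=o(k^{-2})$. Do the same at $\alpha$.

The resulting measure has a smooth cdf whose $l$th derivative is $O(h^{-l})$. Jackson's theorem states that a function with $l$th derivative bounded by $A$ is uniformly within $C_lAk^{-l}$ of a polynomial of degree $k\ge l$. Taking $l=12$, this cdf is within $O(k^{-3})$ of such a polynomial.

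*Step 4: The guarantee.* The complete experiment is polynomial of degree $k-1$, so it induces the same $G$ under every prior in $\mathcal F_k$. By Steps 2 and 3, $G$ is uniformly within $O(k^{-3})$ of a polynomial of degree $k$. Its payoff against every distribution in $\mathcal T_k$ is therefore $\int T\,dG+O(k^{-3})$. Combining (7), Step 2, and (10),
$$\limsup_k k^2\big(V-W^C(\sigma_k)\big)\le\frac{L_b+L_r}{(1-\varepsilon)^2}+L_p+\frac{C\eta}{\varepsilon^2}.$$
Let $\eta\to0$ and then $\varepsilon\to0$, and take a diagonal sequence. ∎

### B5: Proof of Proposition 3

Since $V_k^C\le V_k^I$, Lemmas 4 and 7 prove parts 1 and 2.

For part 3, suppose a fixed $\sigma$ satisfies $W^I(\sigma)\ge V-o(1/k)$ along a subsequence. Then $\sigma$ is optimal under $(F,T)$, so it induces $G^*$. There are two cases.

If there is a pool, take $H_k=F$, and choose $\zeta$ equal to 1 at the angle of $q_m$ and to 0 at the angles of the other pool means. The Riemann–Lebesgue lemma gives $|\mathbb E_Fw_k(q)|\to P_m>0$.

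If there is no pool, then $G^*=F$. Hence $q=\omega$ almost surely under $F$, and under any prior absolutely continuous with respect to $F$. Take the admissible sequence generated by the wave $\gamma(\theta)\cos(sk\theta)/\rho(\theta)$, with $\gamma\ne0$ small, and let $\zeta=\gamma$. Then $\mathbb E_{H_k}w_k(q)\to\frac12\int\gamma^2>0$.

Both cases contradict Lemma 3. The claim for $W^C$ follows because $W^C\le W^I$. ∎
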